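# Covering Walks, Commute Time, and the Performance of a Distributed Algorithm Solving Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Mou, Liu and Morse solves a linear equation whose rows are divided among $m$ agents. Its convergence has been explained by covering walks: the product of the agents' projections along a walk that visits every agent is a contraction. This paper asks how much speed that contraction guarantees. We consider square nonsingular systems on fixed, connected, undirected networks with equal neighbor weights. If the products along covering walks of length at most $4(m-1)$ have norm at most $q<1$, then every agent's error decays with time constant at most $8H(1+q)/(1-q)$, where $H$ is the largest commute time of the network. This is sharp within a factor of 32 for every such network and every $q$. Counting the covers completed by a random walk gives the cover time instead, which can be larger by a factor of order $\log m$.

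## I. Introduction

A convergence bound for a networked algorithm is most useful when it separates the effect of the network from the effect of the data. For the projection-consensus algorithm of Mou, Liu and Morse [1], the data have been summarized by the norm of a product in which every agent's projection appears. With $\hat q$ the largest norm of such a product of $(m-1)^2+1$ factors, the bound in [1, Corollary 1] has a time constant of about $(m-1)m^{(m-1)^2}/(1-\hat q)$. It allows directed, time-varying networks and redundant rows, and was refined in [2]. Continuous-time versions of the algorithm are studied in [3].

Cao, Gibson, Mou and Liu [4] brought the topology of a fixed undirected network into this analysis. They expand the error over walks and assign a walk one contraction factor each time it covers the network. This ties the speed of the algorithm to the cover time of a random walk. We ask whether the tie is real: *given the contraction along covering walks, how slow can the algorithm be on a given network?*

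For square nonsingular systems on fixed connected undirected networks, the setting of [4], we answer this up to an absolute constant. The network factor is the largest commute time $H$, and only covering walks of length at most $4(m-1)$ need to be examined. These walks carry exponentially small weight in the expansion [5], so the result cannot be obtained by counting them. In this setting, for $m\ge5$, the network factor of [1] is reduced to $16H\le16m^3$.

On the complete network, a rate of this order follows from Gao's union bound for projections [6], which was used in a similar way in [7]. For general networks we prove an inequality that bounds electrical energy by sums over star-shaped partitions. Its proof uses the forest formula for Green's functions [8], [9]. It also uses a growth process that combines first-passage percolation, which Lyons, Pemantle and Peres [10] compared with effective resistance, with the branches of Wilson's algorithm [11].

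Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathbb E$ denotes expectation. Section II recalls the algorithm. Section III states the results and discusses topology. Section IV contains the proofs, and Section V concludes.

## II. The Distributed Algorithm

Let $\mathbf A x=b$ with $\mathbf A=\mathrm{col}\{A_1,\dots,A_m\}$ and $m\ge2$. Agent $i$ knows the nonempty block of rows $(A_i,b_i)$. The agents form the vertex set $\mathcal V$ of a graph $\mathcal G$.

**Assumption 1.** The matrix $\mathbf A\in\mathbb R^{n\times n}$ is nonsingular. The graph $\mathcal G$ is fixed, and is obtained from a connected simple undirected graph by adding one loop at each vertex.

Let $\mathcal E$ be the set of edges other than loops. Let $\mathcal N_i$ be the set of neighbors of $i$, including $i$, and let $d_i=|\mathcal N_i|$. Write $\mathbf P_i$ for the orthogonal projection onto $\ker A_i$. Agent $i$ starts from a solution of $A_ix_i(0)=b_i$ and iterates
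$$x_i(t+1)=x_i(t)-\mathbf P_i\Big(x_i(t)-\frac1{d_i}\sum_{j\in\mathcal N_i}x_j(t)\Big).$$
The errors $y_i(t)=x_i(t)-\mathbf A^{-1}b$ form an element of
$$\mathcal Y=\{(y_i)_{i\in\mathcal V}: A_iy_i=0\text{ for all }i\}.$$
They satisfy
$$y(t+1)=\mathbf My(t),\qquad (\mathbf My)_i=\frac1{d_i}\mathbf P_i\sum_{j\in\mathcal N_i}y_j. \tag{1}$$
We write $\rho$ for the spectral radius of $\mathbf M$ on $\mathcal Y$, and $\|y\|_\infty=\max_i\|y_i\|$. By (1), $\|\mathbf My\|_\infty\le\|y\|_\infty$.

## III. Impact of Covering Walks on the Algorithm

### A. Theoretical Analysis

We begin with one quantity for the equations and one for the network.

**Definition III.1 (Tour and Tour Contraction).** The product of a walk $w=(v_0,\dots,v_l)$ is $\mathbf P_w=\mathbf P_{v_l}\cdots\mathbf P_{v_0}$. The walk is *covering* if it visits every vertex. A *tour* is a covering walk, not necessarily closed, of length $l\le4(m-1)$. The *tour contraction* is
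$$q=\max\{\|\mathbf P_w\|: w\text{ is a tour}\}.$$

If $w$ is covering and $\|\mathbf P_wz\|=\|z\|$, then every factor fixes $z$, so $\mathbf Az=0$. There are finitely many tours, and hence $q<1$. Repeating a factor does not change a product, so $q\le\hat q$ when $m\ge5$.

**Definition III.2 (Commute Time).** For scalar- or vector-valued functions on $\mathcal V$, put
$$\mathcal D(h,h')=\sum_{\{u,v\}\in\mathcal E}\langle h_u-h_v,\,h'_u-h'_v\rangle,\qquad \mathcal D(h)=\mathcal D(h,h).$$
The effective resistance $R(u,v)$ is the maximum of $(h_u-h_v)^2/\mathcal D(h)$ over nonconstant scalar $h$. Set
$$R=\max_{u,v}R(u,v),\qquad \mathrm{vol}=\sum_id_i,\qquad H=\mathrm{vol}\cdot R.$$

Consider the random walk that moves from $i$ to a uniform element of $\mathcal N_i$. Then $H$ is the largest expected time for a round trip between two vertices [12]. Taking $h$ to be the indicator of a vertex of least degree gives
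$$R\ge 1/d_{\min}\ge1/m. \tag{2}$$

**Theorem III.3 (Commute Time Bound).** *Under Assumption 1, let*
$$T=8H\,\frac{1+q}{1-q}.$$
*Then $1/(1-\rho)\le T$. Moreover, for every $y(0)\in\mathcal Y$ and every $t\ge0$,*
$$\|y(t)\|_\infty\le2e^{-t/T}\,\|y(0)\|_\infty. \tag{3}$$

The prefactor in (3) does not depend on $m$, so no logarithm is hidden in a change of norm.

**Theorem III.4 (Sharpness).** *For every network as in Assumption 1 and every $q\in[0,1)$, there is a nonsingular system with one row per agent such that the tour contraction is $q$, every covering walk of any length has $\|\mathbf P_w\|\le q$, and*
$$\frac1{1-\rho}\ge\frac H4\cdot\frac{1+q}{1-q}.$$

Thus, among systems with tour contraction $q$ on a given network, the worst time constant lies between $1/4$ and $8$ times $H(1+q)/(1-q)$.

We next compare this with the method of [4]. Take the *order* $r(w)$ of a walk to be the largest number of consecutive covering sub-walks into which it can be divided, with adjacent sub-walks sharing an endpoint. A walk that is not covering has order zero. Let $\bar q\ge q$ be the supremum of $\|\mathbf P_w\|$ over all covering walks. Expanding (1) gives
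$$\|y(t)\|_\infty\le\beta(t)\|y(0)\|_\infty,\qquad \beta(t)=\max_i\mathbb E_i\big[\bar q^{\,r(X_0,\dots,X_t)}\big], \tag{4}$$
where $X$ is the random walk started at $i$. This is the argument of [4] with the exact constant $\bar q$ in place of the explicit one proposed there (see Remark 2).

Let $C_{\min}$ and $C_{\max}$ be the least and greatest expected cover times over starting vertices.

**Proposition III.5 (Limit of Walk Counting).** *Under Assumption 1, if $0<\bar q<1$, then*
$$\beta(t)\ge\bar q^{\,(t+C_{\max})/C_{\min}}.$$

For $1/2\le\bar q<1$, the time constant in (4) is therefore at least $C_{\min}/(2(1-\bar q))$, while $T\le16H/(1-\bar q)$. Feige [13] proved that $C_{\min}\ge(1-o(1))m\ln m$ on every connected simple graph, and loops only delay the walk. Walk counting thus loses a logarithm whenever $H=O(m)$.

Three features of a network were proposed in [4] as causes of fast convergence. We consider their effect on the worst case at a fixed value of $q$.

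*1) Diameter:* The resistance $R$ is at most the diameter, so a small diameter helps when the number of edges is limited. It does not suffice by itself. Two equal cliques joined by one edge have diameter 3 and nearly equal degrees, yet $H=\Theta(m^2)$.

*2) Degree Distribution:* By (2), $H\ge m\bar d/d_{\min}$, where $\bar d$ is the mean degree. An agent whose degree is far below the mean is therefore always costly. Hubs need not be, since the star has $H=6m-4$ for $m\ge3$.

*3) Mean Degree:* Every network has $H\ge m$, and bounded-degree expanders have $H=O(m)$. Denser networks improve on their guarantee by at most a constant factor.

### B. Examples

The table lists the orders of the two network factors, using standard estimates [12], [14].

| Network | $H$, in (3) | Cover time, in (4) |
|---|---|---|
| Complete graph, star | $m$ | $m\log m$ |
| Bounded-degree expander, 3D torus | $m$ | $m\log m$ |
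| 2D torus, balanced binary tree | $m\log m$ | $m\log^2m$ |
| Cycle | $m^2$ | $m^2$ |

A bounded value of $1/(1-q)$ does not require a well-conditioned matrix. On a star, give the hub the row $e_0^{\mathrm T}$ and leaf $v$ the row $(e_0+e_v)^{\mathrm T}/\sqrt2$. Then $\|\mathbf Ae_0\|\ge\sqrt{m/2}$ and $\|\mathbf A^{-1}e_0\|=\sqrt m$, so the condition number is at least $m/\sqrt2$.

Each $\mathbf P_0\mathbf P_v\mathbf P_0$ is diagonal, with entry $0$ at the hub, $1/2$ at $v$, and $1$ elsewhere. A covering product has the same norm as a product of these matrices, in which a leaf at either end of the walk contributes a square root. Hence $q\le1/\sqrt2$, and (3) gives $T=O(m)$.

## IV. Proof of the Commute Time Bound

Let $U_v=(\ker A_v)^\perp$. Since $\mathbf A$ is square and nonsingular, every $\zeta\in\mathbb R^n$ has a unique decomposition
$$\zeta=\sum_{v\in\mathcal V}\xi_v,\qquad \xi_v\in U_v. \tag{5}$$
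We regard the $\xi_v$ as vector-valued currents injected into the network, and write $\xi(B)=\sum_{v\in B}\xi_v$.

For a nonempty $K\subseteq\mathcal V$, delete the rows and columns indexed by $K$ from the graph Laplacian. Let $g_K$ be the inverse of the remaining matrix, extended by zeros. In particular, $g_{\{o\}}(v,v)=R(o,v)$. Define the energy
$$W_K(\xi)=\sum_{u,v}g_K(u,v)\langle\xi_u,\xi_v\rangle .$$
Summation by parts gives
$$\mathcal D(g_K\xi,h)=\sum_v\langle\xi_v,h_v\rangle\quad\text{whenever }h=0\text{ on }K. \tag{6}$$
Taking $h=g_K\xi$ shows that $W_K(\xi)=\mathcal D(g_K\xi)$.

**Definition IV.1 (Star Partition).** A *star partition* is a partition of $\mathcal V$ into nonempty sets $B_0,B_1,\dots,B_k$, with $k\ge0$, such that each set induces a connected subgraph and each $B_j$ with $j\ge1$ is joined to $B_0$ by an edge.

The proof rests on two bounds. The first concerns the equations, and the second concerns only the graph.

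**Theorem IV.2 (Tour Bound).** *Under Assumption 1, for every $\zeta$ and every star partition, the decomposition (5) satisfies*
$$\sum_{j=1}^k\|\xi(B_j)\|^2\le\frac{1+q}{1-q}\,\|\zeta\|^2 .$$

*Proof.* We construct a tour adapted to the partition. For each $j\ge1$, choose an edge $\{u_j,v_j\}$ with $u_j\in B_0$ and $v_j\in B_j$. Let $w_j$ be a closed walk from $v_j$ around a spanning tree of $B_j$, of length $2(|B_j|-1)$. The walk $w_j$ followed by its reversal has product
$$\mathbf S_j=\mathbf P_{w_j}^{\mathrm T}\mathbf P_{w_j},$$
which is symmetric with eigenvalues in $[0,1]$.

Now walk around a spanning tree of $B_0$. At the first visit to $u_j$, insert a detour that steps to $v_j$, follows $w_j$ and its reversal, and steps back. The resulting walk $w$ is covering and has length
$$2(|B_0|-1)+\sum_{j=1}^k(4|B_j|-2)\le4(m-1).$$
Hence $\|\mathbf P_w\|\le q$. Also $\mathbf P_w=\mathbf F_N\cdots\mathbf F_1$, where each $\mathbf S_j$ occurs once as a factor and every other factor is a $\mathbf P_v$ with $v\in B_0$.

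Put
$$z_0=(\mathbf I-\mathbf P_w)^{-1}\zeta,\qquad z_l=\mathbf F_lz_{l-1},\qquad \delta_l=z_{l-1}-z_l.$$
Then $\sum_l\delta_l=z_0-z_N=\zeta$. The increment at a factor $\mathbf P_v$ lies in $U_v$. By telescoping, the increment at $\mathbf S_j$ lies in $\sum_{v\in B_j}U_v$. Uniqueness in (5) shows that the increment at $\mathbf S_j$ equals $\xi(B_j)$.

Each $\mathbf F_l$ is symmetric with eigenvalues in $[0,1]$, and $(1-s)^2\le1-s^2$ on that interval. Thus $\|\delta_l\|^2\le\|z_{l-1}\|^2-\|z_l\|^2$. Summing and using $\|z_N\|\le q\|z_0\|$ gives
$$\sum_{j=1}^k\|\xi(B_j)\|^2\le\|z_0\|^2-\|z_N\|^2\le\frac{1+q}{1-q}\big(\|z_0\|-\|z_N\|\big)^2\le\frac{1+q}{1-q}\|\zeta\|^2. \qquad\blacksquare$$

**Theorem IV.3 (Star Bound).** *For every connected undirected network and every vertex $o$, there is a random star partition with $o\in B_0$ such that, for all vectors $(\xi_v)_{v\in\mathcal V}$,*
$$W_{\{o\}}(\xi)\le8R\;\mathbb E\sum_{j=1}^k\|\xi(B_j)\|^2 .$$

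We need two lemmas. For nonempty $K$, let $\mathcal F_K$ be the set of spanning forests in which every tree contains exactly one vertex of $K$. Let $F$ be uniform in $\mathcal F_K$, and let $F-K$ be obtained by deleting the vertices of $K$. Define the following.

- $N_K(u,u')$ is the probability that $u$ and $u'$ lie in the same component of $F-K$. It is zero if either vertex is in $K$.
- For $v\notin K$, the random set $K^v$ is $K$ together with the vertices of the path in $F$ from $v$ to $K$.
- $c_K(v)$ is the number of edges from $v$ to $K$.

**Lemma 1 (Forest Identity).** *For every nonempty $K\subseteq\mathcal V$,*
$$\sum_{v\notin K}c_K(v)\,\big(g_K-\mathbb E\,g_{K^v}\big)=N_K .$$

*Proof.* Let $\mathcal F'_K$ be the set of spanning forests $F'$ in which one tree, with vertex set $B(F')$, avoids $K$, and every other tree contains exactly one vertex of $K$. The all-minors matrix-tree theorem [8] gives
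$$g_K(u,u')=\frac{|\{F'\in\mathcal F'_K: u,u'\in B(F')\}|}{|\mathcal F_K|}. \tag{7}$$

Fix $v\notin K$. Consider the simple paths $\gamma$ from $v$ to $K$ that meet $K$ only at their last vertex. Each forest in $\mathcal F_K$ contains exactly one such path. So does each $F'\in\mathcal F'_K$ with $v\notin B(F')$, and the other members of $\mathcal F'_K$ contain none.

Deleting the edges of $\gamma$ is a bijection from the members of $\mathcal F_K$ containing $\gamma$ onto $\mathcal F_{K\cup\gamma}$. It is also a bijection from the members of $\mathcal F'_K$ containing $\gamma$ onto $\mathcal F'_{K\cup\gamma}$, and it preserves $B(F')$. In particular, $\gamma$ occurs in $F$ with probability $|\mathcal F_{K\cup\gamma}|/|\mathcal F_K|$. Applying (7) to $K\cup\gamma$ and summing over $\gamma$, we obtain
$$\mathbb E\,g_{K^v}(u,u')=\frac{|\{F'\in\mathcal F'_K: u,u'\in B(F'),\ v\notin B(F')\}|}{|\mathcal F_K|}.$$

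Subtract this from (7), multiply by $c_K(v)$, and sum over $v\notin K$. The result is $1/|\mathcal F_K|$ times the number of pairs $(F',e)$ such that $u,u'\in B(F')$ and the edge $e$ joins $B(F')$ to $K$.

In any $F\in\mathcal F_K$, each component of $F-K$ is attached to $K$ by exactly one edge of $F$. Hence $(F',e)\mapsto F'+e$ is a bijection from these pairs onto the forests $F\in\mathcal F_K$ in which $u$ and $u'$ share a component of $F-K$. $\blacksquare$

**Lemma 2 (Remaining Energy).** *Let $o\in K$ and $\phi=g_{\{o\}}\xi$. Then*
$$W_K(\xi)\le\sum_{\{u,v\}\in\mathcal E,\ \{u,v\}\not\subseteq K}\|\phi_u-\phi_v\|^2 .$$

*Proof.* Let $\psi=g_K\xi$. Since $\psi_o=0$, equation (6) for the set $\{o\}$ gives $W_K(\xi)=\mathcal D(\phi,\psi)$. Edges inside $K$ contribute nothing, because $\psi=0$ on $K$. Apply the Cauchy–Schwarz inequality on the other edges and use $\mathcal D(\psi)=W_K(\xi)$. $\blacksquare$

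*Proof of Star Bound Theorem IV.3.* Define a continuous-time Markov chain $(K_s)_{s\ge0}$ with $K_0=\{o\}$. In state $K$, for each $v\notin K$, it jumps at rate $c_K(v)$ to a fresh sample of $K^v$. The sets $K_s$ are increasing and connected.

By Lemma 1, the generator of this finite chain maps the function $K\mapsto g_K$ to $-N_K$. Therefore
$$g_{\{o\}}-\mathbb E\,g_{K_s}=\int_0^s\mathbb E\,N_{K_\sigma}\,d\sigma. \tag{8}$$

The diagonal entry $N_K(v,v)$ is the indicator of $v\notin K$. Since $K_s$ increases and $g_K(v,v)\ge0$, the diagonal of (8) gives
$$s\Pr(v\notin K_s)\le\int_0^s\Pr(v\notin K_\sigma)\,d\sigma\le R(o,v)\le R.$$
Take $s=4R$. Each vertex is outside $K_s$ with probability at most $1/4$. Each edge therefore fails to lie inside $K_s$ with probability at most $1/2$. By Lemma 2,
$$\mathbb E\,W_{K_s}(\xi)\le\tfrac12\mathcal D(\phi)=\tfrac12W_{\{o\}}(\xi).$$
Pairing (8) with the matrix $(\langle\xi_u,\xi_v\rangle)_{u,v}$ now gives
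$$\tfrac12W_{\{o\}}(\xi)\le\int_0^{4R}\mathbb E\sum_{u,v}N_{K_\sigma}(u,v)\langle\xi_u,\xi_v\rangle\,d\sigma. \tag{9}$$

Choose $\sigma$ uniformly in $[0,4R]$, independently of the chain, and put $B_0=K_\sigma$. Choose $F$ uniformly in $\mathcal F_{B_0}$, and let $B_1,\dots,B_k$ be the vertex sets of the components of $F-B_0$. This is a star partition whose law does not depend on $\xi$. The right side of (9) equals $4R\,\mathbb E\sum_{j\ge1}\|\xi(B_j)\|^2$. $\blacksquare$

**Remark 1.** A factor of order $R$ is necessary in Theorem IV.3, as a unit source at $v$ shows when $R(o,v)=R$. Routing the currents along one spanning tree bounds the energy by $m-1$ times the largest star sum. That simpler argument loses a factor of order $m$ on bounded-degree expanders.

*Proof of Commute Time Bound Theorem III.3.* Equip $\mathcal Y$ with the inner product $\langle y,y'\rangle_d=\sum_id_i\langle y_i,y'_i\rangle$. Since $\mathbf P_iy_i=y_i$,
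$$\langle y,\mathbf My'\rangle_d=\sum_i\sum_{j\in\mathcal N_i}\langle y_i,y_j'\rangle.$$
Thus $\mathbf M$ is self-adjoint, and
$$\langle y,(\mathbf I-\mathbf M)y\rangle_d=\mathcal D(y),$$
$$\langle y,(\mathbf I+\mathbf M)y\rangle_d=\sum_{\{u,v\}\in\mathcal E}\|y_u+y_v\|^2+2\sum_v\|y_v\|^2 .$$
We claim that, for both signs and all $y\in\mathcal Y$,
$$\|y\|_\infty^2\le\frac T{\mathrm{vol}}\,\langle y,(\mathbf I\pm\mathbf M)y\rangle_d. \tag{10}$$
Let $o$ be a vertex with $\|y_o\|=\|y\|_\infty$.

For the minus sign, decompose $\zeta=y_o$ as in (5). Theorems IV.2 and IV.3 give
$$W_{\{o\}}(\xi)\le8R\,\frac{1+q}{1-q}\,\|y_o\|^2=\frac T{\mathrm{vol}}\|y_o\|^2 .$$
Each $\xi_v$ is orthogonal to $y_v$. Applying (6) with $h_v=y_o-y_v$, and then the Cauchy–Schwarz inequality, yields
$$\|y_o\|^2=\sum_v\langle\xi_v,y_o-y_v\rangle\le\sqrt{W_{\{o\}}(\xi)\,\mathcal D(y)} .$$
The last two displays prove (10) with the minus sign.

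For the plus sign, let $h_v=\|y_v\|$. Then $h_o\le\sqrt{R\,\mathcal D(h)}+\min_vh_v$ and $\min_vh_v^2\le\frac1m\sum_vh_v^2$. By the Cauchy–Schwarz inequality,
$$h_o^2\le\Big(R+\frac1{2m}\Big)\Big(\mathcal D(h)+2\sum_vh_v^2\Big)\le\frac{3R}2\,\langle y,(\mathbf I+\mathbf M)y\rangle_d .$$
The last step uses (2) and $|h_u-h_v|\le\|y_u+y_v\|$. Since $T/\mathrm{vol}\ge8R$, the claim follows.

We have $\|y\|_d^2\le\mathrm{vol}\,\|y\|_\infty^2$. Applying (10) to eigenvectors therefore gives $\rho\le1-1/T$.

It remains to prove (3). For $t<T/2$, it holds because $\|y(t)\|_\infty\le\|y(0)\|_\infty$ and $2e^{-1/2}>1$. For $t\ge T/2$, write $y(0)=y^++y^-$, where the two parts belong to the nonnegative and the negative eigenvalues of $\mathbf M$. Apply (10) with $\mathbf I-\mathbf M$ to $\mathbf M^ty^+$ and with $\mathbf I+\mathbf M$ to $\mathbf M^ty^-$. This gives
$$\|\mathbf M^ty^\pm\|_\infty^2\le\frac T{\mathrm{vol}}\,\|y^\pm\|_d^2\max_{0\le s\le1-1/T}(1-s)s^{2t}.$$
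The function $(1-s)s^{2t}$ increases on $[0,1-1/(2t+1)]$, which contains $[0,1-1/T]$. The maximum is thus at most $e^{-2t/T}/T$. Since $y^+$ and $y^-$ are orthogonal,
$$\|y(t)\|_\infty\le e^{-t/T}\,\frac{\|y^+\|_d+\|y^-\|_d}{\sqrt{\mathrm{vol}}}\le\sqrt2\,e^{-t/T}\|y(0)\|_\infty. \qquad\blacksquare$$

### Discussion of Sharpness and Walk Counting

*Proof of Sharpness Theorem III.4.* Choose agents $i,j$ with $R(i,j)=R$, and take $n=m$. Let
$$A_v=e_v^{\mathrm T}\quad(v\ne j),\qquad A_j=q\,e_i^{\mathrm T}+\sqrt{1-q^2}\,e_j^{\mathrm T}.$$
This matrix is nonsingular. All the projections preserve the plane spanned by $e_i,e_j$ and its orthogonal complement. Every covering product vanishes on the complement.

On the plane, $\mathbf P_v$ is the identity for $v\ne i,j$. The matrices $\mathbf P_i$ and $\mathbf P_j$ project the plane onto the lines through the unit vectors
$$p=e_j,\qquad p'=q\,e_j-\sqrt{1-q^2}\,e_i,$$
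and $\langle p,p'\rangle=q$. A covering product therefore has norm $q^s$, where $s\ge1$ counts the switches between $i$ and $j$ in the subsequence of visits to these two agents.

There is a tour with $s=1$. Take a spanning tree and remove an edge on its path from $i$ to $j$. Walk around one component, cross the removed edge, and walk around the other. This walk has length $2m-3$, so the tour contraction is exactly $q$.

Choose a scalar function $h$ with $h_i=1$, $h_j=0$ and $\mathcal D(h)=1/R$. Put $y_v=h_vp+(1-h_v)p'$. Then $y\in\mathcal Y$ and $\mathcal D(y)=2(1-q)/R$. Every point of the line through $p$ and $p'$ has squared norm at least $(1+q)/2$. Hence
$$1-\rho\le\frac{\mathcal D(y)}{\|y\|_d^2}\le\frac{4(1-q)}{H(1+q)}. \qquad\blacksquare$$

*Proof of Proposition III.5.* Let $\sigma_0=0$, and let $\sigma_{k+1}$ be the first time by which $X_{\sigma_k},X_{\sigma_k+1},\dots$ has visited every vertex. Cutting as early as possible maximizes the number of covering sub-walks. The order at time $t$ is therefore $r=\max\{k:\sigma_k\le t\}$, and
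$$\sigma_{r+1}=\sum_{k\ge0}\mathbf 1\{\sigma_k\le t\}\,(\sigma_{k+1}-\sigma_k).$$
The strong Markov property gives $\mathbb E\sigma_{r+1}\ge C_{\min}\mathbb E(r+1)$. The cover in progress at time $t$ ends no later than a fresh cover started at $t$, so $\mathbb E\sigma_{r+1}\le t+C_{\max}$. Jensen's inequality $\mathbb E\bar q^{\,r}\ge\bar q^{\,\mathbb Er}$ finishes the proof. $\blacksquare$

**Remark 2.** For one unit row per agent, the $f$ Bound Theorem of [4] asserts that covering walks satisfy
$$\|\mathbf P_w\|^2\le\Big(1-\frac1{n\|\mathbf A^{-1}\|^2}\Big)^n.$$
This fails in general, which is why we keep the contraction as a parameter.

On the complete network, take four unit rows with pairwise inner products $1-\varepsilon$. Then $\|\mathbf A^{-1}\|^2=1/\varepsilon$, and the asserted bound is $1-\varepsilon+O(\varepsilon^2)$. Let $\mathbf Az=(0,1,2,3)^{\mathrm T}$. The matrix $\mathbf A\mathbf A^{\mathrm T}$ acts as $\varepsilon\mathbf I$ on vectors with zero sum, so $\|z\|^2\ge5/\varepsilon$. Applying $\mathbf P_1,\dots,\mathbf P_4$ in turn moves $z$ by the distances $0,1,1,1$, up to $O(\varepsilon)$. Thus
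$$\|\mathbf P_4\mathbf P_3\mathbf P_2\mathbf P_1\|^2\ge1-\tfrac35\varepsilon-O(\varepsilon^2),$$
which exceeds the asserted bound for small $\varepsilon$.

## V. Conclusions

For square nonsingular systems on a fixed connected undirected network, we have determined the convergence time that contraction along covering walks guarantees. Up to an absolute constant it is $H/(1-q)$. The order is the same whether the contraction is assumed for all covering walks or only for those of length at most $4(m-1)$. The cover time that arises from counting walks can be replaced by the commute time, and the commute time cannot be improved in order on any network.

The proof uses independence of the rows in (5). It uses undirected links to reverse walks and to make $\mathbf M$ self-adjoint. Whether a bound of the same order holds with redundant rows or on directed networks remains open, as does the best constant in Theorem IV.3.
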